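\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jr}{\overline{\mathcal{J}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Ys}{\mathscr{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{\star}{\rightharpoonup}}

\title{Closure of the optical flow constraint under first-order regularization: from diffeomorphisms to metamorphosis}
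\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many variational models of dynamic imaging require the image sequence to solve a transport equation, so that intensities are moved but never altered. This paper determines what becomes of that constraint when the motion is regularized only by the Horn--Schunck energy $\int|\nabla v|^2$, possibly with a quadratic penalty on $\dv v$. We work on a bounded Lipschitz domain of dimension $N\ge2$, with velocities vanishing on the boundary and intensities in a compact set. Limits of solutions are Young measures that are transported and reweighted, and the relaxed energy is the original energy plus the Fisher--Rao action of the reweighting. Conversely, every such evolution starting from an image is a limit of smooth flows of diffeomorphisms, with convergence of the energy. For binary images, the diffeomorphic model thus relaxes exactly to a metamorphosis model. We also characterize the Orlicz bounds on the divergence that keep the constraint closed. For compact or sparse-view X-ray forward operators, these results identify the limit of the range-constrained joint reconstruction model of Chen, Gris and \"Oktem as the higher-order part of the velocity norm vanishes. The limit problem has a minimizer, while a planar example shows that the unrelaxed problem need not have one.
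\end{abstract}

\noindent\textbf{Keywords.} Joint image reconstruction and motion estimation, optimal control, transport equation, relaxation, Young measure, metamorphosis, Fisher--Rao metric

\section{Introduction}

In tomography of a moving organ, the data collected at one instant rarely determine the image at that instant. The frames are therefore coupled through a motion model, most often the optical flow constraint
\begin{equation}\label{eq:of}
\partial_t f+v\cdot\nabla f=0,\qquad f(0,\cdot)=f_0 .
\end{equation}
The template $f_0$ and the velocity $v$ are then estimated together \cite{BDS,CGO}. The constraint is meant to preserve the intensities, edges and topology of the template. For a variational model to inherit these properties, the constraint has to survive passage to the limit along a minimizing sequence. This depends on the regularization of $v$.

The classical regularizers have order one. Horn and Schunck \cite{HS} used $\int|\nabla v|^2$ and imposed \eqref{eq:of} by a quadratic penalty. Christensen, Rabbitt and Miller \cite{CRM} used a viscous fluid model, and Borz\`i, Ito and Kunisch \cite{BIK} made \eqref{eq:of} the state equation of a control problem. Existence theorems for the constrained problem assume more. The diffeomorphic framework \cite{DGM,CGO} uses an admissible space of velocities, that is, a Hilbert space embedded in $C^1$. Chen and Lorenz \cite{CL} treated regular divergence-free fields. Jarde and Ulbrich \cite{JU} reached $BV$ fields, with a bound on the divergence. Haubner and Clason \cite{HC} work with the $W^{1,\infty}$ norm and Orlicz approximations of it, while Burger, Dirks and Sch\"onlieb \cite{BDS} regularize every frame by total variation. Our starting point is the paper of Wei and Chen \cite{WC}. They study the closure of \eqref{eq:of} for an unknown $BV$ template with no separate restriction on the divergence, the velocity being admissible. This leads to the question answered here: what is the closure of \eqref{eq:of} if the divergence is unrestricted and the regularizer is the classical first-order one?

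The closest results concern geodesics of diffeomorphisms. Di Marino, Natale, Tahraoui and Vialard \cite{DNTV} computed the relaxation of the $H^1$ geodesic problem on an interval, where monotonicity of the flow provides compactness. Gallou\"et, Natale and Vialard \cite{GNV} introduced generalized flows for the $H(\dv)$ problem in any dimension and approximated a particular one by smooth flows. Tightness of their relaxation in higher dimensions is stated as open in \cite{DNTV}; it concerns a different functional and is not addressed here. Below order one the geodesic distance vanishes for $N\ge2$ \cite{JM}. In imaging, microstructure was found by Conti, Ginster and Rumpf \cite{CGR} for a penalized $BV$ model. Changes of intensity are a modelling assumption in the metamorphosis theory of Trouv\'e and Younes \cite{TY}, as are the Fisher--Rao source terms in \cite{CPSV,HsC}. To our knowledge, the relaxation of \eqref{eq:of} under an $H^1$ energy has not been determined in any dimension $N\ge2$.

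\textbf{Contributions.} Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain and let the intensities lie in a compact set $K$. Let the motion energy be $\iint|\nabla v|^2+\lambda(\dv v)^2$, with $\lambda\ge0$ and $v=0$ on $\partial\Omega$. We prove that the limits of solutions of \eqref{eq:of} with bounded energy and $L^1$-convergent templates are exactly the families $\nu_{t,x}$ of probability measures on $K$ that satisfy
\begin{equation}\label{eq:intro}
\partial_t\nu+v\cdot\nabla_x\nu=\alpha\nu,\qquad \nu_{0,x}=\delta_{f_0(x)},
\end{equation}
with a square-integrable rate $\alpha(t,x,a)$. The least limiting energy needed to reach such a limit is
\begin{equation}\label{eq:introA}
\int_0^1\!\!\int_\Omega\Big(|\nabla v|^2+\lambda(\dv v)^2+(1+\lambda)\int_K\alpha^2\,d\nu_{t,x}\Big)dx\,dt ,
\end{equation}
and it is reached by smooth compactly supported velocity fields (Theorems \ref{th:lower} and \ref{th:upper}). This has three consequences.
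\begin{itemize}
\item For binary images, the last term of \eqref{eq:introA} is $(1+\lambda)|\partial_th+v\cdot\nabla h|^2$ in a suitable gray scale $h$. For $\lambda=0$, the hard constraint therefore relaxes to the penalized functional of Horn and Schunck, with a determined weight. The first-order diffeomorphic distance between shapes, with the target reached as an $L^1$ limit, is a metamorphosis distance (Corollary \ref{cor:meta}).
\item For convex $\Psi$ with $\Psi(0)=0$ and $\Psi(s)\ge s^2$, an additional bound on $\iint\Psi(|\dv v|)$ keeps \eqref{eq:of} closed if and only if $\int_1^\infty dr/(r\Psi^{-1}(r))=\infty$ (Theorem \ref{th:div}). No $L^p$ bound with $p<\infty$ is enough.
\item For compact operators or finitely many X-ray projections, the range-constrained model of \cite{CGO,WC} converges to the model governed by \eqref{eq:intro}--\eqref{eq:introA} as the higher-order part of the velocity norm vanishes. The limit has a minimizer (Theorem \ref{th:exist}). The unrelaxed first-order problem can fail to have one, already for the planar Radon transform (Theorem \ref{th:nonexist}).
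\end{itemize}

The main work is the approximation by diffeomorphisms, a statement in the spirit of Shnirelman's density theorem for incompressible flows \cite{Shn}. Since points have zero $H^1$ capacity, small samples of every intensity can be carried anywhere at negligible cost. We inflate these samples to form thin layers. An explicit oscillating field then changes the thickness of the layers while they are transported, at exactly the cost \eqref{eq:introA}.

Several ingredients have earlier sources. Equations of the type \eqref{eq:intro} describe density oscillations in compressible fluids \cite{Ser,Hil}. The relation between $\int(\dv v)^2$ and the Fisher--Rao metric is due to Khesin, Lenells, Misio{\l}ek and Preston \cite{KLMP}. Our inflation uses the coated spheres of Hashin and Shtrikman \cite{HaS}, and radial contractions of bounded cost were exploited by Bauer and Maor \cite{BM}. Exponential and subexponential integrability of the divergence are known conditions for uniqueness in the transport equation \cite{Des,CJMO}.

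\textbf{Outline.} Section \ref{sec2} collects the tools and states the problems. Section \ref{sec3} determines the closure of the constraint. Section \ref{sec4} treats existence and nonexistence of minimizers.

\section{Mathematical preliminaries}\label{sec2}

Throughout, $\Omega\subset\R^N$ is a bounded connected open set with Lipschitz boundary, $N\ge2$, and $Q=(0,1)\times\Omega$. We fix $\lambda\ge0$ and put
\[
\kappa=1+\lambda,\qquad \|v\|_\lambda^2=\int_\Omega|\nabla v|^2+\lambda(\dv v)^2\,dx,\qquad \E(v)=\int_0^1\|v(t)\|_\lambda^2\,dt .
\]
The space of velocities is $\Hs=L^2(0,1;H_0^1(\Omega;\R^N))$. For $v\in H^1_0$, integration by parts gives
\begin{equation}\label{eq:divcurl}
\|v\|_\lambda^2=\kappa\int_\Omega(\dv v)^2dx+\frac12\int_\Omega|\nabla v-\nabla v^{\mathsf T}|^2dx .
\end{equation}

\subsection{Transport equation with Sobolev velocity}

\begin{definition}[Weak solution]
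Let $v\in\Hs$, $z\in L^2(Q;\R^d)$, and let $h:[0,1]\times\Omega\to\R^d$ be bounded and measurable. We write $D_vh=z$ if
\begin{equation}\label{eq:weak}
\int_\Omega\big(h(t)-h(0)\big)\varphi\,dx=\int_0^t\!\!\int_\Omega h\,(v\cdot\nabla\varphi+\varphi\dv v)+z\varphi\;dx\,ds
\end{equation}
for all $t\in[0,1]$ and $\varphi\in C_c^\infty(\Omega)$. A pair $(f,v)$ with $D_vf=0$ is a weak solution of \eqref{eq:of}.
\end{definition}

By Hardy's inequality, $v/\operatorname{dist}(\cdot,\partial\Omega)\in L^2(Q)$. A cutoff near $\partial\Omega$ therefore extends \eqref{eq:weak} to all $\varphi\in C^1(\R^N)$. In other words, the extensions of $h,v,z$ by zero solve the equation on $\R^N$.

If $v\in\Hs\cap L^1(0,1;W^{1,\infty})$, we denote its flow by $\phi_t^v$. A change of variables shows that $f(t)=f_0\circ(\phi^v_t)^{-1}$ is then a weak solution for every bounded $f_0$.

\begin{lemma}[Renormalization \cite{DL}]\label{lem:DL}
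Let $D_vh=z$, and let $h^\eps=h*\rho_\eps$ be the spatial mollification of the zero extension of $h$. Then $\partial_th^\eps\in L^2(Q)$ and
\[
\partial_th^\eps+v\cdot\nabla h^\eps\to z\quad\text{in }L^2(Q).
\]
Moreover, $D_v\beta(h)=\nabla\beta(h)\cdot z$ for all $\beta\in C^1(\R^d)$, and $h^\eps\to h$ in $C([0,1];L^2(\Omega))$.
\end{lemma}

\begin{proof}
By \cite[Lemma II.1]{DL}, for a.e.\ $t$ the commutator $v\cdot\nabla h^\eps-(v\cdot\nabla h)*\rho_\eps$ tends to zero in $L^2(\Omega)$, and its norm is at most $C\|h\|_\infty\|\nabla v(t)\|_2$. Dominated convergence gives the first claim. The chain rule follows by applying \eqref{eq:weak} to $\beta(h^\eps)$ and letting $\eps\to0$. With $\beta(h)=|h|^2$ and $\varphi=1$, it shows that $\|h(t)\|_2$ is continuous. Since $h$ is weakly continuous, it is continuous in $L^2(\Omega)$. Mollification converges uniformly on the compact set $\{h(t):0\le t\le1\}$.
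\end{proof}

\subsection{Young measures}

Let $K\subset\R^d$ be a nonempty compact set of intensities. Let $\Ys$ be the set of nonnegative measures on $\overline\Omega\times K$ whose first marginal is Lebesgue measure. Each $\nu\in\Ys$ disintegrates into probability measures $\nu_x$ on $K$. We write
\[
\langle\nu,\beta\rangle(x)=\int_K\beta\,d\nu_x,\qquad \bar\nu(x)=\int_Ka\,d\nu_x(a).
\]
The set $\Ys$ is weakly$^\star$ compact, and $\nu^n\to\nu$ if and only if $\langle\nu^n,\beta\rangle\wsto\langle\nu,\beta\rangle$ in $L^\infty(\Omega)$ for every $\beta\in C(K)$. We use the compatible metric
\[
\mathsf d(\nu,\nu')=\sup\Big\{\int\Phi\,d(\nu-\nu'):\operatorname{Lip}\Phi\le1\Big\}.
\]
An image $f:\Omega\to K$ defines $\delta_f\in\Ys$ by $(\delta_f)_x=\delta_{f(x)}$. We have $\mathsf d(\delta_f,\delta_g)\le\|f-g\|_1$, and $\delta_{f^n}\to\delta_f$ if and only if $f^n\to f$ in $L^1(\Omega)$.

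\begin{lemma}[{\cite[Theorem 2.34 and Example 2.36]{AFP}}]\label{lem:lsc}
Let $\mu_n\wsto\mu$ be nonnegative measures on a compact subset of a Euclidean space, and let $\sup_n\int\gamma_n^2\,d\mu_n<\infty$. Along a subsequence, $\gamma_n\mu_n\wsto\gamma\mu$ for some $\gamma\in L^2(\mu)$. Along this subsequence,
\[
\int_U\Psi(|\gamma|)\,d\mu\le\liminf_n\int_U\Psi(|\gamma_n|)\,d\mu_n
\]
for every open set $U$ and every convex nondecreasing $\Psi:[0,\infty)\to[0,\infty)$.
\end{lemma}

\subsection{Problem setting}\label{sec:setting}

\begin{definition}[Relaxed solution]
A relaxed solution is a triple $(\nu,v,\alpha)$ with $\nu\in C([0,1];\Ys)$, $v\in\Hs$ and $\alpha\in L^2(dt\otimes\nu_t)$, such that
\begin{equation}\label{eq:relaxed}
D_v\langle\nu,\beta\rangle=\langle\nu,\alpha\beta\rangle\qquad\text{for all }\beta\in C(K).
\end{equation}
Its action on $[s,t]$ is
\[
\A_{s,t}(\nu,v,\alpha)=\int_s^t\Big(\|v(r)\|_\lambda^2+\kappa\int\alpha^2\,d\nu_r\Big)dr,\qquad \A=\A_{0,1}.
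\]
\end{definition}

The rate $\alpha$ is determined by $\nu$ and $v$. The choice $\beta=1$ gives $\langle\nu,\alpha\rangle=0$ a.e.\ in $Q$. For fixed $t$ and $\varphi$, the weak form of \eqref{eq:relaxed} is an identity between finite measures on $K$, so it holds for all bounded Borel $\beta$. By Lemma \ref{lem:DL}, each $K$-valued weak solution $(f,v)$ gives the relaxed solution $(\delta_f,v,0)$, with action $\E(v)$.

For the reconstruction problem let $K\subset\R$. Fix gates $0\le t_1<\dots<t_T=1$, weights $\mu_1,\mu_2>0$, Hilbert spaces $Y_i$, data $g_i\in Y_i$, and bounded linear operators $\T_i:L^2(\Omega)\to Y_i$. We assume:
\begin{itemize}
\item[(T)] Each $\T_i$ is a finite tuple of operators, each of which is either compact or an X-ray projection $\Pj_\omega:L^2(\Omega)\to L^2(\omega^\perp)$, $\Pj_\omega f(y)=\int f(y+s\omega)\,ds$, with $|\omega|=1$.
\end{itemize}
This includes finitely many detector cells, the Radon transform over an interval of angles, and finitely many views with a continuous detector. The \emph{first-order problem} is to minimize
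\begin{equation}\label{eq:J}
\J(f,v)=\frac1T\sum_{i=1}^T\Big(\|\T_if(t_i)-g_i\|^2+\mu_2\int_0^{t_i}\|v\|_\lambda^2\,dt\Big)+\mu_1|Df_0|(\Omega)
\end{equation}
over all $K$-valued weak solutions with $f_0=f(0)\in BV(\Omega)$.

Fix an integer $k>N/2+1$. For $\eps>0$, let $\J_\eps$ be obtained from $\J$ by replacing $\|v\|_\lambda^2$ with $\|v\|_\lambda^2+\eps\|v\|_{H^k}^2$, where now $v\in L^2(0,1;H^k_0)$ and $f(t)=f_0\circ(\phi^v_t)^{-1}$. This norm is admissible, so $\J_\eps$ is the model of \cite{CGO,WC} with the range constraint $f_0\in K$. The role of that constraint is shown in Corollary \ref{cor:unbounded}. Finally, the \emph{relaxed problem} is to minimize
\begin{equation}\label{eq:Jr}
\Jr(\nu,v,\alpha)=\frac1T\sum_{i=1}^T\Big(\|\T_i\bar\nu_{t_i}-g_i\|^2+\mu_2\A_{0,t_i}(\nu,v,\alpha)\Big)+\mu_1|Df_0|(\Omega)
\end{equation}
over all relaxed solutions with $\nu_0=\delta_{f_0}$ and $f_0\in BV(\Omega;K)$.

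\section{Closure of the transport constraint}\label{sec3}

We first show that limits of solutions are relaxed solutions, and then that all relaxed solutions starting from an image arise in this way.

\subsection{Compactness and the lower bound}

\begin{lemma}\label{lem:holder}
There is a constant $C=C(\Omega,K)$ such that every relaxed solution satisfies
\[
\mathsf d(\nu_s,\nu_t)\le C\,(t-s)^{1/2}\A^{1/2},\qquad 0\le s\le t\le1 .
\]
\end{lemma}

\begin{proof}
For a polynomial $\Phi(x,a)$, equation \eqref{eq:relaxed} gives
\begin{equation}\label{eq:Phi}
\int\Phi\,d(\nu_t-\nu_s)=\int_s^t\!\!\int v\cdot\nabla_x\Phi+(\dv v+\alpha)\Phi\;d\nu_r\,dr .
\end{equation}
After subtraction of a constant, a $1$-Lipschitz function is bounded on $\overline\Omega\times K$ by the diameter of this set. It is a uniform limit there of polynomials with gradients bounded by $2$. The Cauchy--Schwarz and Poincar\'e inequalities finish the proof.
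\end{proof}

\begin{theorem}[Compactness and lower bound]\label{th:lower}
Let $(\nu^n,v^n,\alpha^n)$ be relaxed solutions with bounded action, for instance $K$-valued weak solutions with bounded energy. Then there is a relaxed solution $(\nu,v,\alpha)$ such that, along a subsequence, $\nu^n\to\nu$ in $C([0,1];\Ys)$, $v^n\wto v$ in $\Hs$, and
\[
\A_{s,t}(\nu,v,\alpha)\le\liminf_n\A_{s,t}(\nu^n,v^n,\alpha^n)\qquad\text{for all }0\le s<t\le1 .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:holder}, the Arzel\`a--Ascoli theorem and weak compactness in $\Hs$ provide $\nu$ and $v$. Put $\gamma^n=\alpha^n+\dv(v^n-v)$. Since $\langle\nu^n,\alpha^n\rangle=0$, identity \eqref{eq:divcurl} gives
\begin{equation}\label{eq:split}
\kappa\int(\gamma^n)^2d\nu^n_t=\kappa\int(\alpha^n)^2d\nu^n_t+\kappa\|\dv(v^n-v)\|_2^2\le\kappa\int(\alpha^n)^2d\nu^n_t+\|v^n-v\|_\lambda^2 .
\end{equation}
By Lemma \ref{lem:lsc} we may assume that $\gamma^n\,dt\otimes\nu^n_t\wsto\alpha\,dt\otimes\nu_t$. Weak convergence of $v^n$ implies
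\[
\int_s^t\|v^n-v\|_\lambda^2\,dr=\int_s^t\|v^n\|_\lambda^2\,dr-\int_s^t\|v\|_\lambda^2\,dr+o(1).
\]
Together with \eqref{eq:split} and Lemma \ref{lem:lsc}, this proves the lower bound.

To obtain the equation, fix $\beta\in C(K)$ and $\varphi\in C_c^\infty(\Omega)$, and put $h^n=\langle\nu^n,\beta\rangle$, $h=\langle\nu,\beta\rangle$. Then
\[
\int_\Omega\big(h^n(t)-h^n(0)\big)\varphi=\int_0^t\!\!\int_\Omega h^n\nabla\varphi\cdot v^n+\int_0^t\!\!\int_\Omega h^n\varphi\dv v+\int_0^t\!\!\int\varphi\beta\gamma^n\,d\nu^n_r\,dr .
\]
For each time, $h^n\nabla\varphi\to h\nabla\varphi$ weakly in $L^2$, hence strongly in $H^{-1}$. By dominated convergence this holds in $L^2(0,1;H^{-1})$, so the first term on the right converges. The second converges because $h^n\wsto h$. The third converges by the definition of $\alpha$; the sharp cutoff in time is harmless because of the $L^2$ bound on $\gamma^n$. Thus \eqref{eq:relaxed} holds.
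\end{proof}

\begin{remark}
Order one is the borderline. Suppose that $\alpha^n=0$ and that $v^n$ is also bounded in $L^2(0,1;H^s)$ for some $s>1$. Then $\gamma^n\wto0$ in $L^2(0,1;H^{s-1})$, while $h^n\varphi$ converges strongly in the dual space. Hence $\alpha=0$, and $\bar\nu$ solves \eqref{eq:of}.
\end{remark}

\subsection{Approximation by flows of diffeomorphisms}

We need four lemmas. The first two show that an image can be repainted on a set at a cost proportional to the volume of that set.

For $R>0$ and $0<\theta<1$, consider the coated-sphere field
\begin{equation}\label{eq:coated}
X_\theta(x)=\frac xN\begin{cases}1/\theta,&|x|^N\le\theta R^N\quad\text{(the core)},\\[1mm]
(R^N|x|^{-N}-1)/(1-\theta),&\theta R^N\le|x|^N\le R^N\quad\text{(the shell)},\\[1mm]
0,&|x|\ge R.\end{cases}
\end{equation}
It is Lipschitz and has a symmetric gradient. Its divergence is $1/\theta$ in the core and $-1/(1-\theta)$ in the shell. By \eqref{eq:divcurl},
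\begin{equation}\label{eq:coatedE}
\|X_\theta\|_\lambda^2=\frac{\kappa|B_R|}{\theta(1-\theta)} .
\end{equation}
If $\theta=\theta(t)$, the flow of $\dot\theta X_\theta$ maps the initial core onto the core at time $t$ by a dilation.

\begin{lemma}[Inflation]\label{lem:inflate}
Let $B$ be a ball and $0<\delta<1/2$. There is $v\in C_c^\infty((0,1)\times B;\R^N)$ with $\E(v)\le\kappa\pi^2|B|$ such that $\phi_1^v$ maps the concentric ball $\delta B$ onto $(1-\delta)B$ by a dilation.
\end{lemma}

\begin{proof}
By scaling, let $B$ be the unit ball. Choose $R<1$ and $\theta_1<1$ with $R\theta_1^{1/N}>1-\delta$, and put $\theta_0=\theta_1(\delta/(1-\delta))^N$. Join $\theta_0$ to $\theta_1$ by $\theta(t)=\sin^2s(t)$ with $s$ nondecreasing in $(0,\pi/2)$. The increment of $s$ is less than $\pi/2$, so we can take $\dot s\in C_c^\infty(0,1)$ with $\int_0^1\dot s^2\le\pi^2/4$. By \eqref{eq:coatedE}, the energy of $\dot\theta X_\theta$ is $4\kappa|B_R|\int\dot s^2\le\kappa\pi^2|B|$.

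The trajectory of $\delta B$ stays a positive distance inside the core, where the field is linear. Spatial convolution with an even mollifier of small support therefore leaves the field unchanged on this trajectory. It also makes the field smooth, keeps its support in $B$, and does not increase its energy.
\end{proof}

\begin{lemma}[Nucleation]\label{lem:nucleate}
Let $f,g:\Omega\to K$ be measurable and let $\eta>0$. Assume that $g$ has finitely many values, and that $|\{|f-a|<\eta\}|>0$ for each value $a$ of $g$. Put $Z=\{|f-g|\ge\eta\}$. For every $\eps>0$ there is $w\in C_c^\infty(Q;\R^N)$ with
\[
\E(w)\le\kappa\pi^2|Z|+\eps,\qquad \big|\{|f\circ(\phi^w_1)^{-1}-g|\ge\eta\}\big|<\eps .
\]
\end{lemma}

\begin{proof}
Let $\eps'>0$. By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint closed balls $B_l\subset\Omega$, with centers $c_l$, and values $a_l$ of $g$ such that
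\[
\Big|Z\setminus\bigcup_lB_l\Big|<\eps',\qquad \sum_l\big|B_l\setminus(Z\cap\{g=a_l\})\big|<\eps' .
\]
In particular, $\sum_l|B_l|<|Z|+\eps'$. Choose distinct density points $y_l\in\Omega$ of the sets $\{|f-a_l|<\eta\}$. Since $\Omega$ is connected and $N\ge2$, there are smooth paths $x_l(t)\in\Omega$ from $y_l$ to $c_l$ that are constant near $t=0,1$ and occupy distinct points at each time.

Take $r>0$ so small that the closed balls of radius $r$ about the points $x_l(t)$ are disjoint and lie in $\Omega$ at each time. We may also assume that the set $U$ swept out by these balls has measure less than $\eps'$. Points have zero $H^1$ capacity, so there are $\chi\in C_c^\infty(B(0,r))$ with $\chi=1$ near $0$ and $\|\nabla\chi\|_2$ arbitrarily small. The field
\[
w_1(t,x)=\sum_l\chi(x-x_l(t))\,\dot x_l(t)
\]
then has arbitrarily small energy. Its time-one map $\psi$ is the identity outside $U$ and translates a neighborhood of $y_l$ onto a neighborhood of $c_l$. Thus $f\circ\psi^{-1}=f$ outside $U$, and $c_l$ is a density point of $\{|f\circ\psi^{-1}-a_l|<\eta\}$.

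Next apply Lemma \ref{lem:inflate} in all the balls $B_l$ at once. This gives $w_2$ with $\E(w_2)\le\kappa\pi^2(|Z|+\eps')$ for every $\delta$. Dilations preserve volume fractions. For small $\delta$, the resulting image is therefore within $\eta$ of $a_l$ on each $B_l$, apart from a set of total measure less than $\eps'$. Hence it is within $\eta$ of $g$ outside a set of measure less than $4\eps'$.

Run $w_1$ during a time interval of length $s$ and $w_2$ during the remaining time. The energy is $\E(w_1)/s+\E(w_2)/(1-s)$. The lemma follows by choosing first $\eps'$ and $s$, then $\chi$, and finally $\delta$.
\end{proof}

The next lemma replaces a relaxed solution by a smooth mixture of finitely many phases. It leaves an initial interval $[0,\tau]$ free for nucleation. The initial error is small compared with $\tau$, which will make nucleation cheap.

\begin{lemma}[Smoothing]\label{lem:smooth}
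Let $(\nu,v,\alpha)$ be a relaxed solution, let $K_1,\dots,K_m$ be a Borel partition of $K$, and put $p_j(t,x)=\nu_{t,x}(K_j)$. For every $\eta>0$ there are $\tau\in(0,\eta)$, a field $u\in C_c^\infty((\tau,1)\times\Omega;\R^N)$, and positive functions $q_j\in C^\infty([0,1]\times\overline\Omega)$ with $\sum_jq_j=1$ and $D_uq_j\in C_c^\infty((\tau,1)\times\Omega)$, such that
\begin{gather}
\|u-v\|_{L^2(Q)}+\sup_t\sum_j\|q_j(t)-p_j(t)\|_1<\eta,\qquad \sum_j\|q_j(0)-p_j(0)\|_1<\eta\tau,\label{eq:sm1}\\
\mathcal F(q,u):=\E(u)+\kappa\sum_j\int_Q\frac{(D_uq_j)^2}{q_j}<\A(\nu,v,\alpha)+\eta .\label{eq:sm2}
\end{gather}
\end{lemma}

\begin{proof}
We have $D_vp_j=\int_{K_j}\alpha\,d\nu_{t,x}$. The Cauchy--Schwarz inequality gives $\mathcal F(p,v)\le\A$, with the convention $0/0=0$. By Lemma \ref{lem:DL}, $p_j\in C([0,1];L^2)$.

Compress the evolution affinely into $[2\tau,1-2\tau]$, and let it rest, with zero velocity, at all other times. This multiplies $\mathcal F$ by $(1-4\tau)^{-1}$. The changes of $v$ in $L^2(Q)$ and of $p$ in $C([0,1];L^1)$ tend to zero with $\tau$, and $p(0)$ is unchanged. Fix a small $\tau$ and keep the notation $(p,v)$. Each of the following operations can be made to change $p$ in $C([0,1];L^1)$ and $v$ in $\Hs$, and to increase $\mathcal F$, by as little as we wish.

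First replace $p_j$ by $(1-\delta)p_j+\delta/m$. This does not increase $\mathcal F$, and now $p_j\ge\delta/m$.

Next extend $p_j$ by $1/m$ outside $\Omega$ and mollify in space. The lower bound and the identity $\sum_jp_j=1$ persist. By Lemma \ref{lem:DL}, applied to $p_j-1/m$, the derivatives $D_vp_j$ converge in $L^2(Q)$. Hence $\mathcal F$ converges.

Now $\partial_tp_j\in L^2(Q)$, and $\nabla p_j$ is continuous on $[0,1]\times\overline\Omega$. Mollify $p$ in time, obtaining $\tilde p$, and approximate $v$ in $\Hs$ by $u\in C_c^\infty((\tau,1)\times\Omega;\R^N)$. Then $D_u\tilde p$ is close to $D_vp$ in $L^2(Q)$, and it vanishes for $t$ outside a compact subset of $(\tau,1)$.

Finally, take $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near the spatial support of $u$ and outside a set of small measure. Put $q=\zeta\tilde p+(1-\zeta)\tilde p(0)$. Then $D_uq_j=\zeta D_u\tilde p_j$ and $q_j\ge\zeta\tilde p_j$. Thus $\mathcal F(q,u)\le\mathcal F(\tilde p,u)$, and $D_uq_j$ has compact support.
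\end{proof}

\begin{lemma}[Lamination]\label{lem:laminate}
Let $\eta,\tau,u,q$ be as in Lemma \ref{lem:smooth}, and let $\Gamma$ be a finite set of pairs $(t,\omega)\in[0,1]\times S^{N-1}$. There are fields $w_n\in C_c^\infty((\tau,1)\times\Omega;\R^N)$ and measurable partitions $A^n_1(t),\dots,A^n_m(t)$ of $\Omega$, transported by the flow of $u+w_n$, such that:
\begin{enumerate}
\item[(i)] $w_n\to0$ uniformly, and $\limsup_n\E(u+w_n)\le\mathcal F(q,u)+\eta$;
\item[(ii)] $1_{A_j^n(t)}\wsto q_j(t)$ in $L^\infty(\Omega)$ for every $t$;
\item[(iii)] $\Pj_\omega1_{A_j^n(t)}\to\Pj_\omega q_j(t)$ in $L^2(\omega^\perp)$ for every $(t,\omega)\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} For a unit vector $e$, put $\Theta(t,x)=e\cdot(\phi_t^u)^{-1}(x)$ and $\xi=\nabla\Theta$. Then $D_u\Theta=0$, and $|\xi|$ is bounded away from zero. For fixed $(t,x,\omega)$ we have $\omega\cdot\xi(t,x)\ne0$ for a.e.\ $e$. By Fubini's theorem, we can choose $e$ so that
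\begin{equation}\label{eq:transversal}
\omega\cdot\xi(t,x)\ne0\quad\text{for a.e.\ }x\in\Omega,\ \text{for each }(t,\omega)\in\Gamma .
\end{equation}

Let $I_j=[\frac{j-1}m,\frac jm)$. Choose smooth $1$-periodic functions $b_j\ge0$, supported in $I_j+\mathbb Z$, with $\int_0^1b_j=1$. For $0<\delta<\min_{j,t,x}q_j$ define
\[
\sigma(t,x,y)=\delta+\sum_j\Big(q_j(t,x)-\frac\delta m\Big)b_j(y),\qquad G(t,x,y)=\int_0^y\sigma(t,x,y')\,dy' .
\]
Then $\sigma>0$, $\int_{I_j}\sigma\,dy=q_j$ and $G(t,x,y+1)=G(t,x,y)+1$. On functions of $(t,x,y)$, the operator $D_u$ acts with $y$ fixed. Both $D_uG$ and $\nabla_xG$ are periodic in $y$. Moreover,
\begin{equation}\label{eq:fisher}
\int_0^1\frac{(D_u\sigma)^2}{\sigma}\,dy\le\sum_j\frac{(D_uq_j)^2}{q_j-\delta/m}.
\end{equation}

Define the smooth function $S_n(t,x)$ by $G(t,x,S_n)=n\Theta(t,x)$. Differentiation gives
\begin{equation}\label{eq:Sn}
\sigma\nabla S_n=n\xi-\nabla_xG,\qquad \sigma D_uS_n=-D_uG,
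\end{equation}
where $\sigma$ and the derivatives of $G$ are evaluated at $y=S_n$. For large $n$ put
\[
W_n(t,x,y)=D_uG\;\frac{n\xi-\nabla_xG}{|n\xi-\nabla_xG|^2},\qquad w_n(t,x)=W_n(t,x,S_n(t,x)).
\]
The field $w_n$ is smooth, and it has compact support in $(\tau,1)\times\Omega$ because the $D_uq_j$ do. By \eqref{eq:Sn},
\[
\partial_tS_n+(u+w_n)\cdot\nabla S_n=0 .
\]
Hence the sets $A_j^n(t)=\{x:S_n(t,x)\in I_j+\mathbb Z\}$ are transported by $u+w_n$.

\emph{Averaging.} Fix $t$, and let $F(x,y)$ be continuous on $\overline\Omega\times\R$ and $1$-periodic in $y$. Then $F(x,S_n)=\tilde F(x,n\Theta)$, where $\tilde F(x,G(t,x,y))=F(x,y)$. The function $\tilde F$ is continuous and $1$-periodic in its second variable, with mean $\int_0^1F\sigma\,dy$. Since $\nabla\Theta\neq0$, the Riemann--Lebesgue lemma gives $e^{2\pi iln\Theta}\wsto0$ for each integer $l\ne0$. Uniform approximation of $\tilde F$ by its Fej\'er sums yields
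\begin{equation}\label{eq:average}
F(x,S_n(t,x))\wsto\int_0^1F(x,y)\,\sigma(t,x,y)\,dy\quad\text{in }L^\infty(\Omega).
\end{equation}
Enclosing $1_{I_j+\mathbb Z}$ between continuous functions proves (ii).

If $(t,\omega)\in\Gamma$, then by \eqref{eq:transversal} the derivative of $\Theta$ along almost every line parallel to $\omega$ is nonzero almost everywhere. The same argument applies on each such line. Thus $\Pj_\omega1_{A_j^n(t)}\to\Pj_\omega q_j(t)$ a.e., and dominated convergence proves (iii).

\emph{Energy.} We have $W_n=n^{-1}(D_uG)\,\xi/|\xi|^2+O(n^{-2})$ in $C^1$. Therefore $w_n=O(1/n)$, and by \eqref{eq:Sn},
\[
\nabla w_n=\nabla_xW_n+\partial_yW_n\otimes\nabla S_n=\frac{D_u\sigma}{\sigma}(t,x,S_n)\,\frac{\xi\otimes\xi}{|\xi|^2}+O(1/n).
\]
In particular, $w_n\wto0$ in $\Hs$. The matrix $\xi\otimes\xi/|\xi|^2$ has norm one and trace one, whatever the direction of the layers. Applying \eqref{eq:average} with $F=(D_u\sigma/\sigma)^2$, we obtain
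\[
\lim_n\E(u+w_n)=\E(u)+\kappa\int_Q\int_0^1\frac{(D_u\sigma)^2}{\sigma}\,dy\,dx\,dt .
\]
By \eqref{eq:fisher}, this proves (i) when $\delta$ is chosen small enough.
\end{proof}

We can now prove the converse of Theorem \ref{th:lower}.

\begin{theorem}[Approximation by diffeomorphisms]\label{th:upper}
Let $(\nu,v,\alpha)$ be a relaxed solution with $\nu_0=\delta_{f_0}$. There are images $f_0^n:\Omega\to K$ and fields $v^n\in C_c^\infty(Q;\R^N)$ such that $f^n(t)=f_0^n\circ(\phi_t^{v^n})^{-1}$ satisfies
\[
\delta_{f^n}\to\nu\ \text{ in }C([0,1];\Ys),\qquad v^n\wto v\ \text{ in }\Hs,\qquad \int_0^s\|v^n\|_\lambda^2\,dt\to\A_{0,s}(\nu,v,\alpha)
\]
for every $s\in[0,1]$. The following can be arranged at the same time.
\begin{enumerate}
\item[(a)] If $K$ is the essential range of $f_0$, then $f_0^n=f_0$.
\item[(b)] If $f_0\in BV(\Omega)$, then $f_0^n\to f_0$ in the norm of $BV(\Omega)$.
\item[(c)] $\Pj_\omega f^n(t)\to\Pj_\omega\bar\nu_t$ in $L^2(\omega^\perp)$ for all $(t,\omega)$ in a prescribed finite set $\Gamma$.
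\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta\in(0,1)$ be smaller than every positive time occurring in $\Gamma$. Constants $C$ may depend on $\Omega$, $K$, $\lambda$ and $\A=\A(\nu,v,\alpha)$, but not on $\eta$.

\emph{Step 1: the laminated image.} Partition $K$ into nonempty Borel sets $K_1,\dots,K_m$ of diameter less than $\eta$, and choose $a_j\in K_j$. Apply Lemmas \ref{lem:smooth} and \ref{lem:laminate}, and put $\ell^n(t)=\sum_ja_j1_{A_j^n(t)}$. By Lemma \ref{lem:laminate}(ii),
\[
\delta_{\ell^n(t)}\to\nu'_t:=\sum_jq_j(t)\delta_{a_j}
\]
for each $t$. The convergence is uniform in $t$ by Lemma \ref{lem:holder}. By \eqref{eq:sm1}, both $\mathsf d(\nu'_t,\nu_t)$ and $\|\bar\nu'_t-\bar\nu_t\|_1$ are at most $C\eta$. Furthermore, $p_j(0)$ is the indicator function of $E_j=f_0^{-1}(K_j)$, and so
\[
|\{|f_0-\ell^n(0)|\ge\eta\}|\le\sum_j|E_j\setminus A_j^n(0)|\to\sum_j\int_{E_j}(1-q_j(0))\,dx<\eta\tau .
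\]
Fix $n$ so large that $\ell=\ell^n$ and $u'=u+w_n$ satisfy
\begin{gather}
\sup_t\mathsf d(\delta_{\ell(t)},\nu_t)+\|u'-v\|_{L^2(Q)}+\max_{(t,\omega)\in\Gamma}\|\Pj_\omega(\ell(t)-\bar\nu_t)\|_2\le C\sqrt\eta,\label{eq:step1}\\
\E(u')\le\A+3\eta,\qquad |\{|f_0-\ell(0)|\ge\eta\}|<\eta\tau .\label{eq:step1b}
\end{gather}
Note that $u'=0$ and $\ell(t)=\ell(0)$ for $t\le\tau$.

\emph{Step 2: the template.} If $K$ is the essential range of $f_0$, put $f_0'=f_0$. Otherwise choose $m$ disjoint balls of radius $r$ about fixed points of $\Omega$. Let $f_0'=a_j$ on the $j$th ball and $f_0'=f_0$ elsewhere. For small $r$ we have $\|f_0'-f_0\|_1<\eta$, and the last inequality in \eqref{eq:step1b} holds with $f_0'$ in place of $f_0$.

If $f_0\in BV$, each ball $B$ contributes at most $|Df_0|(\overline B)+Cr^{N-1}$ to $|D(f_0'-f_0)|(\Omega)$. This tends to zero with $r$, since $N\ge2$ and $|Df_0|$ has no atoms. We may thus also assume $|D(f_0'-f_0)|(\Omega)<\eta$. In all cases, $|\{|f_0'-a_j|<\eta\}|>0$ for every $j$.

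\emph{Step 3: nucleation.} Let $L$ bound the Jacobian determinant of the flow of $u'$, and take $\eps<\min(\eta\tau,\eta/L)$. Lemma \ref{lem:nucleate}, applied to $f_0'$ and $\ell(0)$, gives a field $w$ with $\E(w)\le C\eta\tau$. Define
\[
v'(t)=\tau^{-1}w(t/\tau)\quad(t\le\tau),\qquad v'(t)=u'(t)\quad(t\ge\tau),\qquad f'(t)=f_0'\circ(\phi_t^{v'})^{-1}.
\]
Then $v'\in C_c^\infty(Q;\R^N)$, and
\[
\E(v')\le\A+C\eta,\qquad \|v'-v\|_{L^2(Q)}\le C\sqrt\eta .
\]
At time $\tau$ we have $|f'-\ell|<\eta$ outside a set of measure less than $\eps$. Afterwards both images are transported by $u'$, so the exceptional set has measure at most $L\eps<\eta$. Hence $\|f'(t)-\ell(t)\|_1\le C\eta$ for $t\ge\tau$. For $t\le\tau$, Lemma \ref{lem:holder} gives
\[
\mathsf d(\delta_{f'(t)},\nu_t)\le\|f_0'-f_0\|_1+C\sqrt\tau\le C\sqrt\eta .
\]
No time in $\Gamma$ lies in $(0,\tau)$. Therefore \eqref{eq:step1} holds with $(f',v')$ in place of $(\ell,u')$.

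\emph{Step 4: the limit.} Letting $\eta\to0$ gives a sequence $(f^n,v^n)$ with the asserted convergence of images and velocities, with properties (a)--(c), and with $\limsup_n\E(v^n)\le\A$. Since $\nu$ and $v$ determine $\alpha$, Theorem \ref{th:lower} bounds the lower limits of the energies on $[0,s]$ and $[s,1]$ from below by $\A_{0,s}$ and $\A_{s,1}$. These add up to $\A$, so both energies converge.
\end{proof}

\begin{remark}
With $\alpha=0$, the theorem shows that every bounded weak solution of \eqref{eq:of} with $v\in\Hs$ is a strong limit of diffeomorphic ones, whether or not the weak solution is unique. The hypothesis $N\ge2$ is needed. On an interval, diffeomorphisms preserve total variation, so a fixed $BV$ template cannot develop a mixture.
\end{remark}

To express the result in terms of image matching, define
\[
\operatorname{dist}(f_0,f_1)^2=\lim_{\eps\to0}\ \inf\big\{\E(v):v\in C_c^\infty(Q;\R^N),\ \|f_0\circ(\phi_1^v)^{-1}-f_1\|_1<\eps\big\}.
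\]

\begin{corollary}[Diffeomorphic matching and metamorphosis]\label{cor:meta}
Let $K$ be the essential range of $f_0$, and let $f_1:\Omega\to K$ be measurable. Then
\begin{equation}\label{eq:dist}
\operatorname{dist}(f_0,f_1)^2=\min\{\A(\nu,v,\alpha):\nu_0=\delta_{f_0},\ \nu_1=\delta_{f_1}\}\le\kappa\pi^2|\{f_0\ne f_1\}| .
\end{equation}
If $K=\{0,1\}$, the relation $\nu_{t,x}(\{1\})=\sin^2(h(t,x)/2)$ identifies relaxed solutions with pairs $(h,v)$ such that $0\le h\le\pi$ and $D_vh\in L^2(Q)$. In this case
\begin{equation}\label{eq:meta}
\A=\int_Q|\nabla v|^2+\lambda(\dv v)^2+\kappa\,|\partial_th+v\cdot\nabla h|^2\;dx\,dt .
\end{equation}
In particular, for measurable $A,B\subset\Omega$ with $0<|A|<|\Omega|$, the number $\operatorname{dist}(1_A,1_B)^2$ is the minimum of \eqref{eq:meta} over such pairs with $h(0)=\pi1_A$ and $h(1)=\pi1_B$.
\end{corollary}

\begin{proof}
The evolution $\nu_t=\cos^2(\pi t/2)\delta_{f_0}+\sin^2(\pi t/2)\delta_{f_1}$ with $v=0$ is a relaxed solution, and its action is $\kappa\pi^2|\{f_0\ne f_1\}|$. Theorems \ref{th:lower} and \ref{th:upper}(a) now give \eqref{eq:dist}.

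Let $K=\{0,1\}$, $p=\nu_{t,x}(\{1\})$ and $z=D_vp$. Then $z=p\,\alpha(1)=-(1-p)\,\alpha(0)$. Hence $z=0$ where $p\in\{0,1\}$, and $\langle\nu,\alpha^2\rangle=z^2/(p(1-p))$. Apply Lemma \ref{lem:DL} to
\[
\beta_\delta(p)=2\arcsin\sqrt{\delta+(1-2\delta)p}.
\]
Since $|\beta_\delta'|\le(p(1-p))^{-1/2}$, dominated convergence as $\delta\to0$ gives $D_vh=z/\sqrt{p(1-p)}$, with $0/0=0$. This is \eqref{eq:meta}. Conversely, if $D_vh\in L^2(Q)$, the chain rule gives $D_vp=\sqrt{p(1-p)}\,D_vh$, which defines a square-integrable rate $\alpha$.
\end{proof}

\subsection{The sharp restriction on the divergence}

The coefficient $\lambda$ changes the cost of mixing but does not prevent it. We now determine which bounds on the divergence do.

\begin{theorem}[Closedness of the constraint]\label{th:div}
Let $K$ contain at least two points. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex, with $\Psi(0)=0$ and $\Psi(s)\ge s^2$. Consider $K$-valued weak solutions $(f^n,v^n)$ such that
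\begin{enumerate}
\item[(1)] $v^n\wto v$ in $\Hs$ and $\sup_n\int_Q\Psi(|\dv v^n|)<\infty$;
\item[(2)] $f^n(t)\wsto f(t)$ in $L^\infty(\Omega)$ for every $t$, and $f^n(0)\to f(0)$ in $L^1(\Omega)$.
\end{enumerate}
The limit of every such sequence satisfies $D_vf=0$ if and only if
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{dr}{r\,\Psi^{-1}(r)}=\infty .
\end{equation}
Under \eqref{eq:osgood}, $f^n(t)\to f(t)$ in $L^1(\Omega)$ for every $t$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:osgood}, and let $(\nu,v,\alpha)$ be a limit given by Theorem \ref{th:lower}. Then $\bar\nu=f$. Put $\gamma=\dv v+\alpha$. By the proof of that theorem, $\gamma\,dt\otimes\nu_t$ is the limit of $(\dv v^n)\,dt\otimes\delta_{f^n(t)}$. Lemma \ref{lem:lsc} shows that
\[
c(t)=(\operatorname{diam}K)^2\int\Psi(|\gamma|)\,d\nu_t
\]
is integrable on $(0,1)$. By Lemma \ref{lem:DL} and $\langle\nu,\alpha\rangle=0$, the variance $V=\langle\nu,|a|^2\rangle-|f|^2$ satisfies $D_vV=\langle\nu,\alpha|a-f|^2\rangle$. Hence $M(t)=\int_\Omega V\,dx$ is absolutely continuous, with
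\[
M(0)=0,\qquad M'=\int\gamma\,|a-f|^2\,d\nu_t .
\]
Where $M>0$, apply Jensen's inequality to the probability measure $|a-f|^2\nu_t/M$, and then use the concavity of $\Psi^{-1}$. This gives
\[
M'\le M\,\Psi^{-1}(c/M)\le(1+c)\,M\,\Psi^{-1}(1/M).
\]
Condition \eqref{eq:osgood} says that $\int_0^1dM/(M\Psi^{-1}(1/M))=\infty$. Separation of variables forces $M\equiv0$. Thus $\nu_t=\delta_{f(t)}$ for all $t$, which gives the strong convergence. Also $\alpha=0$, because $\langle\nu,\alpha\rangle=0$. Therefore $D_vf=0$.

Now assume that the integral in \eqref{eq:osgood} is finite. Define $\theta(t)$ by
\[
\int_0^{\theta(t)}\frac{ds}{s\,\Psi^{-1}(1/s)}=c_0t,
\]
with $c_0\in(0,1]$ so small that $\theta\le1/2$ on $[0,2]$. Then $\theta(0)=0$, and $0<\dot\theta/\theta\le\Psi^{-1}(1/\theta)$ for $t>0$. Divide a cube $U\subset\Omega$ into $n^N$ equal cubes. In the ball inscribed in each, let $v^n$ be the field $\dot\theta X_\theta$ from \eqref{eq:coated}, with $\theta=\theta(t+1/n)$. Choose $a_0\ne a_1$ in $K$, and let $f^n=a_1$ in the cores and $f^n=a_0$ elsewhere. These are weak solutions.

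By convexity and $\theta\le1-\theta$, the mean of $\Psi(|\dv v^n|)$ over each ball is
\[
\theta\,\Psi\Big(\frac{\dot\theta}\theta\Big)+(1-\theta)\,\Psi\Big(\frac{\dot\theta}{1-\theta}\Big)\le2\theta\,\Psi\Big(\frac{\dot\theta}\theta\Big)\le2 .
\]
Since $\Psi(s)\ge s^2$ and $\nabla v^n$ is symmetric, $\E(v^n)\le2\kappa|U|$. The Poincar\'e inequality on the small balls gives $v^n\wto0$. Moreover, $f^n(0)\to a_0$ in $L^1$, and
\[
f^n(t)\wsto a_0+c_N\theta(t)(a_1-a_0)1_U,
\]
where $c_N$ is the volume fraction of a ball in its cube. This limit depends on time although its velocity is zero, so it does not solve \eqref{eq:of}.
\end{proof}

Condition \eqref{eq:osgood} holds if $\Psi$ grows like $\exp(s/\log s)$, the growth considered in \cite{CJMO}. It fails for every power, and for $\exp(s^b)$ with $b<1$.

\section{Existence and nonexistence of a minimizer}\label{sec4}

We return to the problems of Section \ref{sec:setting}. A sequence $(f^n,v^n)$ is called \emph{asymptotically minimizing} if either $\J(f^n,v^n)\to\inf\J$, or $\J_{\eps_n}(f^n,v^n)-\inf\J_{\eps_n}\to0$ for some $\eps_n\to0$. The second case includes minimizers of $\J_{\eps_n}$.

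\begin{theorem}\label{th:exist}
Let $K\subset\R$ be compact and assume \textup{(T)}. Then the relaxed problem \eqref{eq:Jr} has a minimizer, and
\[
\min\Jr=\inf\J=\lim_{\eps\to0}\,\inf\J_\eps .
\]
Every asymptotically minimizing sequence has a subsequence such that $\delta_{f^n}\to\nu$ in $C([0,1];\Ys)$ and $v^n\wto v$ in $\Hs$, where $(\nu,v,\alpha)$ minimizes $\Jr$. Every minimizer of $\Jr$ is such a limit, with $v^n\in C_c^\infty(Q;\R^N)$.
\end{theorem}

\begin{proof}
Consider a sequence on which $\Jr$ is bounded. Since $t_T=1$, the actions are bounded, so Theorem \ref{th:lower} applies. The templates are bounded in $BV(\Omega)$. Along a subsequence they converge in $L^1$ to some $f_0\in BV(\Omega;K)$, and hence $\nu_0=\delta_{f_0}$. At each gate, $\bar\nu^n_{t_i}\wto\bar\nu_{t_i}$ in $L^2(\Omega)$. Every term of $\Jr$ is lower semicontinuous under these convergences. Thus $\Jr$ has a minimizer, and limits of minimizing sequences are minimizers.

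Weak solutions are relaxed solutions, so $\min\Jr\le\inf\J\le\inf\J_\eps$. Apply Theorem \ref{th:upper} to a minimizer of $\Jr$, with $\Gamma$ the set of gates and projection directions in (T). The motion terms converge, and the total variation converges by (b). The compact components of $\T_if^n(t_i)$ converge strongly because $f^n(t_i)\wto\bar\nu_{t_i}$. The X-ray components converge strongly by (c). Hence $\J(f^n,v^n)\to\min\Jr$.

For fixed $n$, the field $v^n$ is smooth, so $\J_\eps(f^n,v^n)\to\J(f^n,v^n)$ as $\eps\to0$. This proves the equalities and the last assertion. Since $\J\le\J_\eps$, every asymptotically minimizing sequence is then a minimizing sequence for $\Jr$, and the first paragraph applies to it.
\end{proof}

The relaxation cannot be avoided, even if all weak solutions are admitted and $K$ is an interval. Let $\Omega=(0,1)^2$, and let $\mathcal R:L^2(\Omega)\to L^2(S^1\times(-2,2))$ be the Radon transform. It is compact and injective \cite{Nat}, and $(\mathcal Rf,1)=2\pi\int_\Omega f$. Let $C_\Omega$ be the constant in the planar Poincar\'e inequality $\|f-\int_\Omega f\|_2\le C_\Omega|Df|(\Omega)$.

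\begin{theorem}[Nonexistence]\label{th:nonexist}
Let $\Omega=(0,1)^2$, $K=[0,1]$, $T=2$, $t_1=0$, $t_2=1$ and $\T_1=\T_2=\mathcal R$. Assume $\mu_1\ge2\pi\kappa C_\Omega\mu_2$, and let
\[
g_1=-\tfrac32\kappa\mu_2,\qquad g_2=\mathcal R(\tfrac12)+\tfrac12\kappa\mu_2 .
\]
Then every minimizer of $\Jr$ has $f_0=0$ and $\nu_{1,x}=\frac12(\delta_0+\delta_1)$ for a.e.\ $x$. Consequently, $\J$ has no minimizer. Along every asymptotically minimizing sequence, $|Df^n(1)|(\Omega)\to\infty$.
\end{theorem}

\begin{proof}
Put $b=2\pi\kappa\mu_2$ and $m_1=\int_\Omega\bar\nu_1\,dx$. Expanding the squares gives, with a constant $c$ depending only on the data,
\begin{equation}\label{eq:expand}
2\Jr=c+\|\mathcal Rf_0\|^2+\|\mathcal R(\bar\nu_1-\tfrac12)\|^2+3b\int_\Omega f_0-b\,m_1+\mu_2\A+2\mu_1|Df_0|(\Omega).
\end{equation}

We bound $\A$ from below by means of the histogram $H_t$, the marginal of $\nu_t$ on $K$. It is a probability measure. Let $\gamma_t(a)$ be the conditional mean of $\dv v+\alpha$ under $\nu_t$, given $a$. By \eqref{eq:Phi}, $H_t=H_0+\int_0^t\gamma_sH_s\,ds$. By Jensen's inequality, $\langle\nu,\alpha\rangle=0$ and \eqref{eq:divcurl},
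\[
\kappa\int_0^1\!\!\int\gamma_t^2\,dH_t\,dt\le\A .
\]
Every $H_t$ has a density $h_t$ with respect to $\Lambda=H_0+\int_0^1H_s\,ds$, and $\partial_th=\gamma h$. We have $|\partial_t\sqrt{h+\delta}|\le\frac12|\gamma|\sqrt h$ for each $\delta>0$. Letting $\delta\to0$, we see that $\sqrt{h_t}$ is an absolutely continuous curve on the unit sphere of $L^2(\Lambda)$, with speed at most $\frac12\|\gamma_t\|_{L^2(H_t)}$. The angle $\vartheta\in[0,\pi/2]$ between its endpoints therefore satisfies $\A\ge4\kappa\vartheta^2$.

Since $1\le\sqrt{1-a}+a$ on $[0,1]$, the Cauchy--Schwarz inequality gives
\[
\cos\vartheta=\int\sqrt{h_0h_1}\,d\Lambda\le\Big(\int(1-a)\,dH_1\Big)^{1/2}+\Big(\int a^2\,dH_0\Big)^{1/2}=\sqrt{1-m_1}+\|f_0\|_2 .
\]
Hence $m_1\le\sin^2\vartheta+2\|f_0\|_2$. Insert these bounds into \eqref{eq:expand}, and use $\|f_0\|_2\le\int f_0+C_\Omega|Df_0|(\Omega)$ and $\mu_1\ge bC_\Omega$. We obtain
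\[
2\Jr\ge c+\|\mathcal R(\bar\nu_1-\tfrac12)\|^2+b\int_\Omega f_0+\kappa\mu_2\big(4\vartheta^2-2\pi\sin^2\vartheta\big).
\]
The function $\sin(2\vartheta)/\vartheta$ is strictly decreasing on $(0,\pi/2]$, so the last term has its unique minimum at $\vartheta=\pi/4$. The resulting lower bound is attained by
\[
v=0,\qquad \nu_{t,x}=\cos^2(\pi t/4)\,\delta_0+\sin^2(\pi t/4)\,\delta_1,
\]
whose action is $\kappa\pi^2/4$. Thus every minimizer has $f_0=0$, $\bar\nu_1=\frac12$ and $\vartheta=\pi/4$.

Since $H_0=\delta_0$, we get $H_1(\{0\})=\cos^2\vartheta=\frac12$. The mean of $H_1$ is $\frac12$, so its remaining mass lies at $1$. Together with $\bar\nu_1=\frac12$, this gives $\nu_{1,x}=\frac12(\delta_0+\delta_1)$.

By Theorem \ref{th:exist}, a minimizer of $\J$ would minimize $\Jr$, which is impossible because its final measure is a Dirac mass at a.e.\ point. Finally, suppose that $|Df^n(1)|(\Omega)$ were bounded along a subsequence of an asymptotically minimizing sequence. A further subsequence of $f^n(1)$ would converge in $L^1$, giving the same contradiction.
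\end{proof}

Without a prescribed range, the regularization has no effect at all on the limiting optimal value.

\begin{corollary}\label{cor:unbounded}
Assume \textup{(T)} and $t_1>0$, and let the template range over all of $BV(\Omega)\cap L^\infty(\Omega)$, as in \cite{WC}. Then, for all $\mu_1,\mu_2>0$,
\[
\lim_{\eps\to0}\,\inf\J_\eps=\frac1T\sum_{i=1}^T\ \inf_{h\in L^2(\Omega)}\|\T_ih-g_i\|^2 .
\]
\end{corollary}

\begin{proof}
The right side is clearly a lower bound. Let $h_1,\dots,h_T\in L^\infty(\Omega)$. Define $r_\pm(t,x)\ge0$ by piecewise linear interpolation in $t$, with $r_\pm(0)=0$ and $r_\pm(t_i)^2=\max(\pm h_i,0)$. For large $M$, take $K=\{-M,0,M\}$, $v=0$ and
\[
\nu_{t,x}=\frac{r_+^2}M\,\delta_M+\frac{r_-^2}M\,\delta_{-M}+\Big(1-\frac{r_+^2+r_-^2}M\Big)\delta_0 .
\]
This is a relaxed solution with $f_0=0$, $\bar\nu_{t_i}=h_i$ and $\A=O(1/M)$. By Theorem \ref{th:exist},
\[
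\limsup_{\eps\to0}\,\inf\J_\eps\le\frac1T\sum_i\|\T_ih_i-g_i\|^2+O(1/M).
\]
Let $M\to\infty$ and use the density of $L^\infty(\Omega)$ in $L^2(\Omega)$.
\end{proof}

\section{Conclusion}

For the first-order energies $\int|\nabla v|^2+\lambda(\dv v)^2$ in dimension $N\ge2$, and for intensities in a compact set, the closure of the optical flow constraint is equation \eqref{eq:intro}, and the relaxed energy is \eqref{eq:introA}. Flows of diffeomorphisms with bounded energy can exchange one intensity for another at any location, at a cost given by the Fisher--Rao metric. For binary images this is exactly a metamorphosis model. An Orlicz bound on the divergence excludes the effect precisely under condition \eqref{eq:osgood}. For the forward operators in (T), the relaxed reconstruction problem has a minimizer and is the limit of the admissible models. As Theorem \ref{th:nonexist} shows, the preservation of intensities and edges in those models can be lost when the higher-order part of the velocity norm is removed.

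\begin{thebibliography}{99}\small

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BM} M. Bauer and C. Maor. Can we run to infinity? The diameter of the diffeomorphism group with respect to right-invariant Sobolev metrics. \emph{Calc. Var. Partial Differential Equations}, 60, 2021. arXiv:1910.04834.

\bibitem{BIK} A. Borz\`i, K. Ito, and K. Kunisch. Optimal control formulation for determining optical flow. \emph{SIAM J. Sci. Comput.}, 24:818--847, 2002.

\bibitem{BDS} M. Burger, H. Dirks, and C.-B. Sch\"onlieb. A variational model for joint motion estimation and image reconstruction. \emph{SIAM J. Imaging Sci.}, 11:94--128, 2018.

\bibitem{CGO} C. Chen, B. Gris, and O. \"Oktem. A new variational model for joint image reconstruction and motion estimation in spatiotemporal imaging. \emph{SIAM J. Imaging Sci.}, 12:1686--1719, 2019.

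\bibitem{CL} K. Chen and D. A. Lorenz. Image sequence interpolation using optimal control. \emph{J. Math. Imaging Vision}, 41:222--238, 2011.

\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard. An interpolating distance between optimal transport and Fisher--Rao metrics. \emph{Found. Comput. Math.}, 18:1--44, 2018.

\bibitem{CRM} G. E. Christensen, R. D. Rabbitt, and M. I. Miller. Deformable templates using large deformation kinematics. \emph{IEEE Trans. Image Process.}, 5:1435--1447, 1996.

\bibitem{CJMO} A. Clop, R. Jiang, J. Mateu, and J. Orobitg. Linear transport equations for vector fields with subexponentially integrable divergence. \emph{Calc. Var. Partial Differential Equations}, 55, 2016.

\bibitem{CGR} S. Conti, J. Ginster, and M. Rumpf. A $BV$ functional and its relaxation for joint motion estimation and image sequence recovery. arXiv:1504.01998, 2015.

\bibitem{Des} B. Desjardins. A few remarks on ordinary differential equations. \emph{Comm. Partial Differential Equations}, 21:1667--1703, 1996.

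\bibitem{DNTV} S. Di Marino, A. Natale, R. Tahraoui, and F.-X. Vialard. Metric completion of $\mathrm{Diff}([0,1])$ with the $H^1$ right-invariant metric. arXiv:1906.09139, 2019.

\bibitem{DL} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.

\bibitem{DGM} P. Dupuis, U. Grenander, and M. I. Miller. Variational problems on flows of diffeomorphisms for image matching. \emph{Quart. Appl. Math.}, 56:587--600, 1998.

\bibitem{GNV} T. Gallou\"et, A. Natale, and F.-X. Vialard. Generalized compressible flows and solutions of the $H(\mathrm{div})$ geodesic problem. \emph{Arch. Ration. Mech. Anal.}, 235, 2020. arXiv:1806.10825.

\bibitem{HaS} Z. Hashin and S. Shtrikman. A variational approach to the theory of the effective magnetic permeability of multiphase materials. \emph{J. Appl. Phys.}, 33:3125--3131, 1962.

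\bibitem{HC} J. Haubner and C. Clason. Well-posedness of an optical flow based optimal control formulation for image registration. arXiv:2507.10188, 2025.

\bibitem{Hil} M. Hillairet. Propagation of density-oscillations in solutions to the barotropic compressible Navier--Stokes system. \emph{J. Math. Fluid Mech.}, 9:343--376, 2007.

\bibitem{HS} B. K. P. Horn and B. G. Schunck. Determining optical flow. \emph{Artificial Intelligence}, 17:185--203, 1981.

\bibitem{HsC} H.-W. Hsieh and N. Charon. Weight metamorphosis of varifolds and the LDDMM-Fisher-Rao metric. arXiv:2112.04644, 2021.

\bibitem{JU} P. Jarde and M. Ulbrich. Existence of minimizers for optical flow based optimal control problems under mild regularity assumptions. \emph{Control Cybernet.}, 48(2), 2019.

\bibitem{JM} R. L. Jerrard and C. Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. arXiv:1805.01410, 2018.

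\bibitem{KLMP} B. Khesin, J. Lenells, G. Misio{\l}ek, and S. C. Preston. Geometry of diffeomorphism groups, complete integrability and geometric statistics. \emph{Geom. Funct. Anal.}, 23:334--366, 2013.

\bibitem{Nat} F. Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.

\bibitem{Ser} D. Serre. Variations de grande amplitude pour la densit\'e d'un fluide visqueux compressible. \emph{Physica D}, 48:113--128, 1991.

\bibitem{Shn} A. I. Shnirelman. Generalized fluid flows, their approximation and applications. \emph{Geom. Funct. Anal.}, 4:586--620, 1994.

\bibitem{TY} A. Trouv\'e and L. Younes. Metamorphoses through Lie group action. \emph{Found. Comput. Math.}, 5:173--198, 2005.

\bibitem{WC} Z. Wei and C. Chen. A mathematical study of joint image reconstruction and motion estimation using optimal control. arXiv:2310.13635, 2023.

\end{thebibliography}

\end{document}
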